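# A Short Proof of the Compression-Value Bound for State Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A state abstraction is useful when it is small and still supports good decisions. Abel et al. (2019) state that an objective measuring both qualities is bounded by a function of a Deterministic Information Bottleneck objective. We give a short, self-contained proof with an explicit function, using only concavity and a telescoping sum. The main step takes a logarithm of the Bellman equation, which removes any need for total variation distance, Pinsker's inequality, or a comparison of trajectory distributions. Two examples show that our estimates are tight up to constants. They also show that each of the two lemmas behind the original theorem needs a correction.

## 1 Introduction

An agent that imitates an expert seldom needs to tell every pair of states apart. Merging states shortens the description of its policy, but it can also force one decision where the expert would make several. A theory of state abstraction should say how much value such merging costs.

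Abel et al. (2019) approach this question through compression. Their Compression-Value Abstraction (CVA) objective charges an abstraction for the states it uses and the value it loses. Their main result (their Theorem 2) bounds this objective by a function $f$ of a Deterministic Information Bottleneck (DIB) objective, which their algorithm DIBS minimizes locally.

That theorem leaves $f$ unspecified, and a large constant would satisfy its wording. Its content comes from two supporting lemmas, under which size grows linearly with entropy and value loss grows as the square root of a Kullback-Leibler (KL) divergence. We prove the theorem in this quantitative form, for every abstraction and every abstract policy. Our $f$ contains an additive $1$ and a factor $(1-\gamma)^{-1/2}$ that the original lemmas omit. Section 4 shows that those lemmas are false without them.

The proof rests on one observation. If $V$ is the apprentice's value function, then $\log(1+\eta V)$ satisfies a Bellman inequality under the *expert's* dynamics, with the KL divergence as its error term. It is therefore enough to sum along the expert's run, and we never need to track where the apprentice goes. The whole proof occupies Appendices A.1–A.3 and invokes no result beyond Jensen's inequality and the Bellman equation.

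## 2 Background

**Markov Decision Processes.** We consider a finite Markov Decision Process (MDP) with transitions $P$, rewards $r(s,a)\ge 0$, and discount $\gamma\in[0,1)$. The values of a policy $\pi$ satisfy the Bellman equation

$$V^\pi(s)=\sum_a \pi(a\mid s)Q^\pi(s,a),\qquad Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V^\pi(s').$$

Let $V_{\max}>0$ be any upper bound on the optimal value function, so that every $V^\pi$ and $Q^\pi$ lies in $[0,V_{\max}]$. Rewards in $[-R_{\max},R_{\max}]$ are covered by adding $R_{\max}$ to each, which preserves value differences and permits $V_{\max}=2R_{\max}/(1-\gamma)$.

**Apprenticeship Learning.** An expert policy $\pi_E$, possibly stochastic and suboptimal, generates a run $s_0,a_0,s_1,\dots$ from an arbitrary start distribution. Its state distribution is

$$\rho_E(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s\}.$$

For a fixed start state, this is Equation 9 of Abel et al. (2019), normalized to have mass one. Any stationary distribution of the expert's chain also has this form, since we may start the run from it.

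**State Abstraction.** An abstraction is a map $\phi:\mathcal S\to\mathcal S_\phi$. As in DIBS, $\rho_\phi$ is the law of $\phi(s)$ for $s\sim\rho_E$. An abstract policy $\pi_\phi$ acts in the MDP by drawing $a\sim\pi_\phi(\cdot\mid\phi(s))$, and $V^{\pi_\phi}(s)$ is the value it earns from $s$.

**Information Measures.** We write $H(p)=\sum_x p(x)\log\frac1{p(x)}$ and $D_{\rm KL}(p\,\|\,q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$, with $0\cdot\infty=0$. Logarithms are natural. Our upper bounds also hold in bits, since that change fixes the ratio $H/\log(1/\delta)$ and enlarges $D_{\rm KL}$.

## 3 Compression and Value

Fix a multiplier $\beta\ge0$ and a threshold $\delta\in(0,1)$. The following definitions are due to Abel et al. (2019), who write $\delta_{min}$ for $\delta$.

**Definition 1** (Used Alphabet Size). *For a probability mass function (pmf) $p$, let $N_\delta(p)=|\{x:p(x)>\delta\}|$.*

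**Definition 2** (CVA and DIB Objectives). *The value loss and distortion of a pair $(\phi,\pi_\phi)$ are*

$$L=\mathbb E_{s\sim\rho_E}\big[V^{\pi_E}(s)-V^{\pi_\phi}(s)\big],\qquad k=\mathbb E_{s\sim\rho_E}D_{\rm KL}\big(\pi_E(\cdot\mid s)\,\|\,\pi_\phi(\cdot\mid\phi(s))\big).$$

*The two objectives are*

$$\mathcal J=N_\delta(\rho_\phi)+\beta L,\qquad \hat{\mathcal J}_{\rm DIB}=H(\rho_\phi)+\beta k.$$

### 3.1 An Explicit Bound on the CVA Objective

Our main result is Theorem 2 of Abel et al. (2019) with the function written out.

**Theorem 1.** *Every abstraction $\phi$ and abstract policy $\pi_\phi$ satisfy $\mathcal J\le f(\hat{\mathcal J}_{\rm DIB})$, where*

$$f(x)=1+\frac{x}{\delta\log(1/\delta)}+4V_{\max}\sqrt{\frac{\beta x}{1-\gamma}}.$$

The function is increasing and does not depend on the number of states or actions. Proofs are collected in the appendix.

### 3.2 From Entropy to Size, and from KL to Value

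We bound the two terms of $\mathcal J$ separately, starting with size.

**Lemma 1.** *Every pmf $p$ on a finite alphabet satisfies*

$$N_\delta(p)\le 1+\frac{H(p)}{\delta\log(1/\delta)}.$$

The additive $1$ appears because a single symbol carries no entropy.

The second lemma concerns value, and applies to any policy in the MDP.

**Lemma 2.** *Let $\pi$ be a policy, and let $k=\mathbb E_{s\sim\rho_E}D_{\rm KL}(\pi_E(\cdot\mid s)\,\|\,\pi(\cdot\mid s))$. Then*

$$\mathbb E_{s\sim\rho_E}\big[V^{\pi_E}(s)-V^\pi(s)\big]\le4V_{\max}\sqrt{\frac{k}{1-\gamma}}.$$

Here $k$ is the divergence per step, and $k/(1-\gamma)$ is its discounted total. Only the values need to be bounded by $V_{\max}$. In a task with one terminal reward of $1$, such as Four Rooms, we may therefore take $V_{\max}=1$ for every $\gamma$.

If rewards lie in $[0,R_{\max}]$ and we use the larger bound $V_{\max}=R_{\max}/(1-\gamma)$, the constant $4$ in Lemma 2 and Theorem 1 improves to $\sqrt2$, the constant in the original value lemma. Appendix A.4 proves this optional refinement.

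## 4 Examples

Lemmas 1 and 2 of Abel et al. (2019) assert, in our notation, that

$$N_\delta(\rho_\phi)\le\frac{H(\rho_\phi)}{\delta\log(1/\delta)}\qquad\text{and}\qquad L\le V_{\max}\sqrt{2k}.\tag{1}$$

The next two examples show that both inequalities can fail and that our corrections have the right size. Neither example is used in the proof of Theorem 1.

### 4.1 Isolated States

In an MDP with one state and one action, $\mathcal J=1$ and $\hat{\mathcal J}_{\rm DIB}=0$. The first inequality in (1) then reads $1\le0$, and every valid $f$ must have $f(0)\ge1$.

More generally, let $n\ge1$ and $(n+1)\delta<1$. Take $n+1$ absorbing states, one action, and the identity abstraction. Give $n$ states a start probability just above $\delta$, and give the remaining mass to the last state. Then $N_\delta(\rho_\phi)=n+1$. As those $n$ probabilities decrease to $\delta$, the entropy tends to

$$n\delta\log\frac1\delta+(1-n\delta)\log\frac1{1-n\delta}\le n\delta\Big(1+\log\frac1\delta\Big).$$

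The coefficient in Lemma 1 is thus optimal within a factor $1+1/\log(1/\delta)$, which tends to $1$ as $\delta\to0$.

### 4.2 Two Rooms

Take states $0$ and $1$, with deterministic actions `stay` and `switch`. The reward is $1-\gamma$ in state $1$ and zero in state $0$, so $V_{\max}=R_{\max}/(1-\gamma)=1$. Let $\gamma\ge\frac12$, $0<\theta\le\frac12$, and $\varepsilon=(1-\gamma)/2$.

The expert switches with probability $p_0=\varepsilon/(1-\theta)$ in state $0$ and $p_1=\varepsilon/(1+\theta)$ in state $1$. It starts from its stationary distribution, so $\rho_E=(\frac{1-\theta}2,\frac{1+\theta}2)$. The abstraction merges the two states, and $\pi_\phi$ switches with probability $\mathbb E_{\rho_E}p_s=\varepsilon$. This is the policy that DIBS assigns to this abstraction.

From $\log x\le x-1$, the distortion satisfies

$$k\le\frac{\mathbb E_{\rho_E}(p_s-\varepsilon)^2}{\varepsilon(1-\varepsilon)}=\frac{\varepsilon\theta^2}{(1-\theta^2)(1-\varepsilon)}\le(1-\gamma)\theta^2.$$

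Started from $\rho_E$, the expert is in state $1$ at time $t$ with probability $(1+\theta)/2$. The apprentice is there with probability $(1+\theta\gamma^t)/2$. Hence

$$L=(1-\gamma)\sum_{t\ge0}\gamma^t\,\frac{\theta(1-\gamma^t)}2=\frac{\gamma\theta}{2(1+\gamma)}\ge\frac16\sqrt{\frac{k}{1-\gamma}}.\tag{2}$$

For $\gamma=0.99$ and $\theta=\frac12$, we get $L>0.12$, while $\sqrt{2k}<0.09$ in either nats or bits. This contradicts the second inequality in (1).

Since $H(\rho_\phi)=0$, Equation 2 also gives $\mathcal J\ge1+\frac16\sqrt{\beta\hat{\mathcal J}_{\rm DIB}/(1-\gamma)}$. Every valid $f$ therefore needs a term of the same order as our last one on these instances.

A single start state changes nothing essential. Prepend a zero-reward state in which the expert acts like $\pi_\phi$ and both actions lead to the stationary distribution, and merge it with the others. This multiplies $k$ by $\gamma$ and $L$ by $\gamma(2-\gamma)\ge\sqrt\gamma$, so the final inequality in (2) persists.

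## 5 Related Work

The objectives, the theorem, and its division into a size estimate and a value estimate come from Abel et al. (2019), building on Strouse and Schwab (2017). They also appear in Chapter 5 of Abel (2020). We know of no other proof of the theorem. Our corrections concern the lemmas as printed in the 2019 paper, whose supplement we have not consulted.

Imitation learning offers two standard routes from KL divergence to value. The first propagates total variation errors through the dynamics and then applies Pinsker's inequality. In this way, Xu, Li, and Yu (2020) bound the loss from the start distribution by $2\sqrt2R_{\max}\sqrt k/(1-\gamma)^2$. This has an extra factor $(1-\gamma)^{-1/2}$ relative to the order in Lemma 2.

The second route compares the laws of whole trajectories. Tiapkin et al. (2024) apply Pinsker's inequality and a variance-aware refinement to episodic trajectories, and Foster, Block, and Misra (2024) obtain horizon-independent guarantees from a trajectory-level analysis. For perturbed transition kernels, Chen et al. (2026, Lemma 4.10) combine a geometric stopping time, the KL chain rule, and Pinsker's inequality, reaching the same power of $1-\gamma$ as ours. That horizon dependence is therefore not new. We differ in replacing these tools with a one-step inequality that needs only bounded values. We also bound the loss averaged over $\rho_E$, as the CVA objective requires.

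The ingredients of our argument are classical. Inequality (3) below is the elementary half of the Gibbs, or Donsker–Varadhan, variational principle. Following it with an optimization over a free parameter is the usual way to prove transportation inequalities (Boucheron, Lugosi, and Massart 2013, Chapter 4). Logarithmic transforms of Bellman equations are familiar from KL control (Todorov 2006), and the telescoping is that of the performance difference lemma (Kakade and Langford 2002). Lemma 1 applies the principle that a concave function on a simplex is smallest at a vertex. To our knowledge, what is new is the use of $\log(1+\eta V)$ for this bound, with $\eta$ chosen separately for each time step.

## 6 Conclusion

We proved that an explicit function of the DIB objective bounds the CVA objective, using concavity for both the size term and the value term. The result supports DIB as a proxy for CVA, once the bound accounts for the first abstract state and for the effective horizon. A natural next question is which structural properties of an MDP allow the horizon factor to be removed.

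## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $U=\{x:p(x)>\delta\}$ and $N=|U|$, so that $N\delta<1$. Then $p$ is a mixture of the pmfs

$$p_z=\delta\mathbf 1_U+(1-N\delta)\mathbf 1_{\{z\}},$$

with weights $(p(z)-\delta\mathbf 1_U(z))/(1-N\delta)$. Each $p_z$ has at least $N-1$ entries equal to $\delta$. Since entropy is concave, $H(p)\ge\min_zH(p_z)\ge(N-1)\,\delta\log(1/\delta)$. ∎

### A.2 Proof of Lemma 2

Rescale the rewards so that $V_{\max}=1$. Write $V=V^\pi$, $Q=Q^\pi$, and $d(s)=D_{\rm KL}(\pi_E(\cdot\mid s)\,\|\,\pi(\cdot\mid s))$. Along the expert's run, set

$$K=\sum_{j\ge0}\gamma^j\,\mathbb E\,d(s_j)=\frac k{1-\gamma},$$

which we may assume is finite. For $\eta>0$, let $g(x)=\log(1+\eta x)$. On $[0,1]$, this function is concave, with $g(0)=0$ and $\eta-\eta^2\le g'\le\eta$.

**One step.** Whenever $d(s)<\infty$, Jensen's inequality gives

$$\mathbb E_{a\sim\pi_E}\,g(Q(s,a))-d(s)=\mathbb E_{a\sim\pi_E}\log\frac{\pi(a\mid s)\,(1+\eta Q(s,a))}{\pi_E(a\mid s)}\le g(V(s)).\tag{3}$$

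The Bellman equation and the lower bound on $g'$, followed by concavity and $g(0)=0$, give

$$g(Q(s,a))-(\eta-\eta^2)\,r(s,a)\ge g\big(\gamma\,\mathbb E_{s'}V(s')\big)\ge\gamma\,\mathbb E_{s'}\,g(V(s')).\tag{4}$$

Applying (3) and (4) at time $j$ of the expert's run yields

$$(\eta-\eta^2)\,\mathbb E\,r(s_j,a_j)\le\mathbb E\,g(V(s_j))-\gamma\,\mathbb E\,g(V(s_{j+1}))+\mathbb E\,d(s_j).$$

**Summation.** Multiply by $\gamma^j$ and sum over $j\ge t$. The $g$ terms are bounded and telescope, and $d\ge0$, so

$$(\eta-\eta^2)\,\gamma^t\,\mathbb E\,V^{\pi_E}(s_t)\le\gamma^t\,\mathbb E\,g(V(s_t))+K.\tag{5}$$

Let $\Delta_t=\mathbb E[V^{\pi_E}(s_t)-V(s_t)]$. Since $g(V)\le\eta V$ and $V^{\pi_E}\le1$, inequality (5) gives $\gamma^t\Delta_t\le\eta\gamma^t+K/\eta$. Taking the infimum over $\eta$ for each $t$ gives $\gamma^t\Delta_t\le2\gamma^{t/2}\sqrt K$. Therefore

$$\mathbb E_{\rho_E}\big[V^{\pi_E}-V\big]=(1-\gamma)\sum_{t\ge0}\gamma^t\Delta_t\le\frac{2(1-\gamma)}{1-\sqrt\gamma}\sqrt K\le4\sqrt K.\qquad∎$$

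### A.3 Proof of Theorem 1

Apply Lemma 1 to $\rho_\phi$ and Lemma 2 to $\pi(\cdot\mid s)=\pi_\phi(\cdot\mid\phi(s))$:

$$\mathcal J\le1+\frac{H(\rho_\phi)}{\delta\log(1/\delta)}+4V_{\max}\sqrt{\frac{\beta\cdot\beta k}{1-\gamma}}.$$

Both $H(\rho_\phi)$ and $\beta k$ are at most $\hat{\mathcal J}_{\rm DIB}$, so the right side is at most $f(\hat{\mathcal J}_{\rm DIB})$. ∎

### A.4 The Optional Constant $\sqrt2$

Suppose $V_{\max}=R_{\max}/(1-\gamma)$, so that $0\le r\le1-\gamma$ after rescaling. Let $\lambda=g(1)$, which ranges over $(0,\infty)$ with $\eta$. Now $Q(s,a)$ is the average of $1$, $0$, and $\mathbb E_{s'}V(s')$ with weights $r$, $1-\gamma-r$, and $\gamma$. Concavity gives $g(Q)\ge\lambda r+\gamma\,\mathbb E_{s'}g(V(s'))$, so (5) holds with $\lambda$ in place of $\eta-\eta^2$.

Hoeffding's lemma (Hoeffding 1963) for a Bernoulli variable states that $\log(1-v+ve^\lambda)\le\lambda v+\lambda^2/8$ for $v\in[0,1]$. The left side equals $g(v)$. Thus $\gamma^t\Delta_t\le\gamma^t\lambda/8+K/\lambda$, and optimizing $\lambda$ gives $\gamma^t\Delta_t\le\gamma^{t/2}\sqrt{K/2}$. Summing as before bounds the loss by $(1+\sqrt\gamma)\sqrt{K/2}\le\sqrt{2K}$. ∎
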